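\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\TT}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\fnorm}[1]{\|#1\|_{\rm F}}
\newcommand{\opnorm}[1]{\|#1\|_{\rm op}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exact Minimax Quantiles for Phase Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

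\begin{document}
\maketitle

\begin{abstract}
In phase synchronization with noise level $\sigma$ and sampling probability $p$, the minimax risk is $(1+o(1))\frac{\sigma^2}{2p}$, and the maximum likelihood estimator (MLE) attains it. We ask for the smallest error that can be guaranteed with probability $1-e^{-t}$. We find it, with the sharp constant, from $t=1$ up to the level at which it reaches $n/2$. The MLE is optimal up to an explicit critical level and strictly suboptimal beyond it, by a factor that tends to four. On the complete graph the transition occurs when the error is $4/3$ of the minimax risk. As long as the error is $o(n)$, no estimator with unit-modulus entries improves on the MLE. A convex program whose output may have entries inside the unit disc attains the minimax error without knowing $t$. The upper bounds rest on a large deviation inequality for the power iteration. The lower bounds combine a volume argument with an erasure of vertices.
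\end{abstract}

\section{Introduction}

In phase synchronization \cite{singer}, a vector $z^*\in\C_1^n$, where $\C_1=\{a\in\C:|a|=1\}$, is to be recovered from noisy relative phases. We use the model of Gao and Zhang \cite{gz}. For $1\le j<k\le n$, let
\[
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad W_{jk}\sim\mathcal{CN}(0,1),\qquad A_{jk}\sim\mathrm{Bernoulli}(p),
\]
where all the $W_{jk}$ and $A_{jk}$ are independent. Extend $A,W,Y$ to Hermitian matrices with zero diagonal. The data are $A$ and $B=A\circ Y$, and the loss of $x\in\C^n$ is
\[
\ell(x,z^*)=\min_{a\in\C_1}\|ax-z^*\|^2=\|x\|^2+n-2|x^\HH z^*|.
\]
It is proved in \cite{gz} that the minimax risk is $(1+o(1))r_0$, with $r_0=\frac{\sigma^2}{2p}$, when
\begin{equation}\label{eq:A}
\sigma^2=o(np),\qquad \frac{np}{\log n}\to\infty,\qquad p=o(\sigma^2).
\end{equation}
We assume (\ref{eq:A}) throughout.

Four procedures are known to have error $(1+o(1))r_0$: the MLE and the generalized power method (GPM) \cite{gz}, the rounded semidefinite program (SDP) \cite{gzsdp}, and the spectral method \cite{zspec}. These results sharpen the bounds of \cite{bbs,boumal,zb}. They allow a failure probability of the form $n^{-C}+\exp(-c(np/\sigma^2)^{1/4})$, and the matching lower bound concerns the expected loss. For $p=1$, the deterministic bound of \cite{bbs} and Gaussian concentration give an error $O(\sigma^2(1+t/n))$ with probability $1-e^{-t}$, without a sharp constant. None of this separates the four procedures, or suggests that there is a price for reporting a unit-modulus vector.

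We ask how the exact constant depends on the confidence level. Define
\[
Q_t(\wh z)=\inf\Big\{r:\sup_{z\in\C_1^n}\PP_z(\ell(\wh z,z)>r)\le e^{-t}\Big\}.
\]
Let $\mathcal M(t)$ be the infimum of $Q_t$ over all estimators with values in $\C^n$. Let $\mathcal M_{\rm unit}(t)$ be the infimum over those with values in $\C_1^n$, the class considered in \cite{gz}. The answer involves two quantities that are absent from the minimax risk,
\[
h=\sigma^2(1-e^{-1/\sigma^2})\in(0,1),\qquad J=np(1-e^{-1/\sigma^2}).
\]
Let $I(\rho)=\rho-1-\log\rho$ for $\rho\ge1$. For $\tau>0$ and $\kappa\in(0,1)$, put
\begin{equation}\label{eq:Psi}
\Psi_\kappa(\tau)=\min_{0<s\le\kappa}\frac{\tau-\log(1-s)}{s}=\rho_*+\frac{\tau-I(\rho_*)}{\kappa},\qquad \rho_*=I^{-1}(\tau)\wedge\frac1{1-\kappa}.
\end{equation}
The second expression follows from the substitution $s=1-1/\rho$. Finally, let
\[
m_\beta(t)=\frac{\sigma^2}{2p}\,\Psi_{h/\beta}\Big(\frac{2t}{n}\Big),\qquad \beta\in\{1,4\}.
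\]

\begin{thm}\label{thm:main}
Assume (\ref{eq:A}) and $1\le t=o(nJ)$. Then
\[
\mathcal M(t)=(1+o(1))m_1(t),\qquad \mathcal M_{\rm unit}(t)=(1+o(1))m_4(t).
\]
The MLE and the rounded SDP attain the second value. The first is attained by an estimator that is computed from a convex program and does not depend on $t$.
\end{thm}

The range $t=o(nJ)$ is exactly the one in which the error is $o(n)$. Theorem \ref{thm:macro} continues the curve: if $t/(nJ)\to\alpha(1-\alpha)$ with $0<\alpha<1/2$, the minimax error is $(\alpha+o(1))n$ and that of the MLE is $(4\alpha+o(1))n$.

Theorem \ref{thm:main} has three consequences. First, the error $(1+o(1))r_0$ can be guaranteed with probability $1-e^{-t}$ if and only if $t=o(n(1\wedge\sigma^2))$. The sharp bounds cited above only cover $t=O(\log n)$.

Second, there is a phase transition. Take $p=1$, so that $h\to1$. Then $\mathcal M(t)$ agrees to first order with the quantile of $\frac{\sigma^2}{2n}\chi_n^2$. The MLE follows this curve until $t=\frac n2I(4/3)\approx0.023n$, where its error is $\frac43r_0$. From there on its error is
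\[
(1+o(1))\,\sigma^2\Big(2\log\frac43+\frac{4t}{n}\Big).
\]
In general, $\mathcal M_{\rm unit}(t)/\mathcal M(t)\to4$ when $t/(nh)\to\infty$. On sparse graphs with small noise this already happens for some $t=o(n)$.

Third, missing entries and noise are no longer interchangeable. The minimax risk depends only on $\sigma^2/p$, whereas the minimax quantile also depends on $\sigma$ through $h$.

The formula has a simple explanation. With probability about $e^{-J}$, the measurements at a given vertex look like pure noise. An estimator that may report $0$ at such a vertex loses $1$. An estimator that must report a phase may report the opposite one, and then it loses $4$. Inflating the ordinary Gaussian errors by a factor $\rho$ has probability about $e^{-nI(\rho)/2}$. Formula (\ref{eq:Psi}) describes the worst division of the budget $t$ between these two effects.

The main difficulty in the upper bound is that the operator norm of the noise cannot be controlled at these confidence levels when the graph is sparse. In fact the spectral method fails (Section \ref{sec:mle}). We keep the strategy of \cite{gz}, which is to prove a uniform one-step inequality for the power iteration and apply it to fixed points. To prove such an inequality with the optimal probability, we test the noise against bounded vectors only, and we decouple the atypical vertices from the others. For the lower bound, van Trees' inequality is replaced by a description of the posterior on the exponential scale.

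Minimax quantiles were studied systematically, up to constant factors, by Ma, Verchand and Samworth \cite{mvs}. See \cite{eme} for exact expressions in Gaussian mean estimation and linear regression, and \cite{esposito} for bounds by information measures. The quantity $J$ is the analogue of the R\'enyi exponent of community detection \cite{zz}. Our use of Grothendieck's inequality in place of an operator norm bound follows Gu\'edon and Vershynin \cite{gv}.

\paragraph{Paper Organization.} Section \ref{sec:key} states the one-step inequality. Section \ref{sec:upper} derives the upper bounds and Section \ref{sec:lower} the lower bounds. Section \ref{sec:macro} treats errors of order $n$ and completes the proof of Theorem \ref{thm:main}. The remaining proofs are in Section \ref{sec:proofs}.

\paragraph{Notation.} We write $\D$ for the closed unit disc, $\one$ for the all-one vector, $\one_S$ for the indicator vector of $S$, $Z^*=z^*z^{*\HH}$, and $\langle X,M\rangle=\Tr(X^\HH M)$. Put $\ph(w)=w/|w|$, where $\ph(0)$ may be any point of $\C_1$. Scalar maps act on vectors entrywise. The letters $c,C$ denote absolute constants, and $\eta\in(0,1/10)$ is fixed as $n\to\infty$ unless stated otherwise. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic. They may depend on $\eta$ and on the parameter sequences, and are uniform in the vectors and sets involved.

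\section{A Key Lemma}\label{sec:key}

Let $d=np$ and $\eps=\sigma^2/d$, so that $r_0=n\eps/2$ and $J=h/\eps$. By (\ref{eq:A}),
\begin{equation}\label{eq:basic}
\eps\to0,\quad r_0\to\infty,\quad \frac{d}{1+\sigma^2}\le J\le d\wedge\frac1\eps,\quad \frac1\eps=o(n),\quad \log\frac1\eps=o(J).
\end{equation}
For the last relation, note that $J\ge1/(2\eps)$ if $\sigma\ge1$, and $J\ge d/2\gg\log n$ otherwise. Given $1\le t=o(nJ)$, set $r=m_4(t)$. From (\ref{eq:Psi}),
\[
r_0+\frac{4t}{J}\le r\le\frac43r_0+\frac{4t}{J},\qquad \frac r4\le m_1(t)\le r.
\]
In particular $r=o(n)$, $\log(n/r)=o(J)$ and $e^{-Jr}=o(e^{-t})$.

The power map of \cite{boumal,gz} is $f(x)=\ph(Bx)$. We also need a version that shrinks a coordinate when the evidence for it is weak. Define
\[
\lambda=(h\vee\eta)\wedge(1-\eta),\qquad \cl(w)=\frac{w}{|w|\vee\lambda},\qquad f_\lambda(x)=\cl(Bx/d).
\]
Thus $\cl(w)$ is the projection of $w/\lambda$ onto $\D$. Lipschitz surrogates for $\ph$ also appear, as a proof device, in \cite{ztight}. Here the value of $\lambda$ is what produces the optimal constant. For $x\in\D^n$ let
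\[
\bar\ell(x)=\ell(x,z^*)+n-\|x\|^2=2(n-|x^\HH z^*|)\le2\sqrt{n\,\ell(x,z^*)},
\]
which equals $\ell(x,z^*)$ on $\C_1^n$. Our substitute for the operator norm is
\[
\|X\|_R=\sup_{u,v\in\mathcal U_R}|u^\HH Xv|,\qquad \mathcal U_R=\{u\in\D^n:\|u\|^2\le R\}.
\]

\begin{lemma}\label{lem:key}
Assume (\ref{eq:A}) and $1\le t=o(nJ)$. There are $K=K(\eta)$, $\delta_0=o(1)$ and an event of probability $1-o(e^{-t})$ on which
\begin{equation}\label{eq:k0}
\|B-pZ^*\|_R\le\delta_0dR\quad\text{for all }R\ge r.
\end{equation}
For every $\gamma=o(1)$ there is $\delta=o(1)$ such that, on the same event, every $x\in\D^n$ with $\bar\ell(x)\le\gamma n$ satisfies
\begin{align}
\ell(f(x),z^*)&\le(1+C\eta)m_4(t)+\delta\bar\ell(x),\label{eq:k1}\\
\ell(f_\lambda(x),z^*)&\le(1+C\eta)m_1(t)+\delta\bar\ell(x),\label{eq:k2}\\
\big|\{j:|(Bx)_j|<(1-\eta/2)d\}\big|&\le 2Kr+\delta\bar\ell(x).\label{eq:k3}
\end{align}
\end{lemma}

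Inequality (\ref{eq:k1}) holds for every choice of the values $\ph(0)$. It has the form of the key lemma of \cite{gz}, with the minimax risk replaced by the minimax quantile.

\section{Upper Bounds for MLE, SDP and a Projection Estimator}\label{sec:upper}

The MLE $\wh z$ maximizes $z^\HH Bz$ over $\C_1^n$. The SDP solution $\check M$ maximizes $\langle B,M\rangle$ over $M\succeq0$ with unit diagonal. The new estimator solves a problem of nearest correlation matrix type \cite{higham} for a rescaled data matrix:
\begin{equation}\label{eq:proj}
\wt M=\argmin_{M\in\mathcal E}\Big\|M-\frac{B}{\lambda p}\Big\|_{\rm F},\qquad \mathcal E=\{M\succeq0:M_{jj}\le1\text{ for all }j\}.
\end{equation}
Let $\wt z$ be a leading eigenvector of $\wt M$, scaled so that $\|\wt z\|^2$ is the leading eigenvalue. We call $\wt z$ the projection estimator. Define $\check z$ from $\check M$ in the same way. Both vectors lie in $\D^n$, and the rounded SDP is $\ph(\check z)$.

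The matrix $\wt M$ maximizes
\[
\Phi(M)=\langle B,M-Z^*\rangle+\frac{\lambda p}{2}\big(n^2-\fnorm{M}^2\big)
\]
over $\mathcal E$. The maximum $\Phi^*$ controls all three estimators. Let $\psi(a)=a(1-a)$ for $0\le a\le1/2$ and $\psi(a)=1/4$ for $a>1/2$.

\begin{lemma}\label{lem:crude}
Deterministically,
\[
\max\Big\{\psi\Big(\frac{\ell(\wt z,z^*)}{n}\Big),\ \psi\Big(\frac{\ell(\wh z,z^*)}{4n}\Big),\ \frac14\psi\Big(\frac{\ell(\check z,z^*)}{n}\Big)\Big\}\le\frac{\Phi^*}{\lambda pn^2}\le\frac{4\|B-pZ^*\|_n}{\lambda dn}.
\]
\end{lemma}

Take $R=n$ in (\ref{eq:k0}). On the event of Lemma \ref{lem:key}, the vectors $\wh z,\wt z,\check z$ then all satisfy $\bar\ell\le\gamma n$ for some $\gamma=o(1)$.

\subsection{Maximum Likelihood and Generalized Power Method}\label{sec:mle}

As observed in \cite{gz}, optimality in each coordinate gives $\wh z=f(\wh z)$, for a suitable choice of the values $\ph(0)$. Hence (\ref{eq:k1}) yields $(1-\delta)\ell(\wh z,z^*)\le(1+C\eta)m_4(t)$. Since $\eta$ is arbitrary, we obtain the following result.

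\begin{thm}\label{thm:mle}
Assume (\ref{eq:A}) and $1\le t=o(nJ)$. Then $\ell(\wh z,z^*)\le(1+o(1))m_4(t)$ with probability $1-o(e^{-t})$.
\end{thm}

Iterating (\ref{eq:k1}) gives the same bound for the GPM after $\log(1/\eps)$ steps. The starting point may depend on the data, provided its loss is $o(n)$ with probability $1-o(e^{-t})$.

The spectral estimator of \cite{gz,zspec} need not meet this requirement. It normalizes the entries of the leading eigenvector of $B$ and replaces zero entries by $1$. Let $\sigma=1$, $p=o(n^{-1/2})$ and $\sum_jz_j^*=0$. Consider the event that $\{1,2\}$ is a connected component of the graph, $|Y_{12}|>2d$, and the rest of $B$ has operator norm less than $2d$. By (\ref{eq:op}) below, its probability is at least $\frac12p(1-p)^{2n}e^{-(2d+1)^2}\ge e^{-Cd^2}$. On this event the eigenvector is supported on $\{1,2\}$, and the loss is at least $2n-8$. So at $t=2Cd^2=o(n)$ the spectral estimator has $Q_t\ge2n-8$, while the MLE still has $Q_t\le(1+o(1))r_0$.

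\subsection{The Projection Estimator and SDP}

\begin{thm}\label{thm:proj}
Assume (\ref{eq:A}) and $1\le t=o(nJ)$. For large $n$,
\[
Q_t(\wt z)\le(1+C\eta)m_1(t),\qquad Q_t(\ph(\wt z))\vee Q_t(\ph(\check z))\le(1+C\eta)m_4(t).
\]
\end{thm}

\begin{proof}
Work on the event of Lemma \ref{lem:key}. Let $(M,x,\lambda_0)$ be $(\wt M,\wt z,\lambda)$ or $(\check M,\check z,0)$. Put $\nu=n-\|x\|^2$ and $R=r\vee\bar\ell(x)=o(n)$.

The matrix $M$ maximizes the linear function $\langle B-\lambda_0pM,\cdot\rangle$ over its feasible set. By semidefinite duality there is a diagonal matrix $\Lambda$ with
\[
\Lambda-B+\lambda_0pM\succeq0,\quad(\Lambda-B+\lambda_0pM)M=0,\quad\Lambda_{jj}\ge0,\quad\Lambda_{jj}(1-M_{jj})=0.
\]
For the SDP, $\Lambda_{jj}\ge0$ follows from $B_{jj}=0$. Write $a_j=\Lambda_{jj}/d$. Since $Mx=\|x\|^2x$,
\begin{equation}\label{eq:fix}
(Bx)_j/d=\big(a_j+\lambda_0(1-\nu/n)\big)x_j.
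\end{equation}
In particular $\ph(x)$ is a version of $f(x)$.

The matrix $N=M-xx^\HH$ is positive semidefinite and satisfies $Nx=0$, $N_{jj}\le1$ and $\Tr N\le\nu\le R$. Hence $z^{*\HH}Nz^*\le\nu\,\ell(x,z^*)\le R^2$. By (\ref{eq:k0}) and Grothendieck's inequality (\ref{eq:groth}),
\begin{equation}\label{eq:slack}
\sum_ja_j(1-|x_j|^2)=\frac{\langle\Lambda,N\rangle}{d}\le\frac{\langle B,N\rangle}{d}\le2\delta_0R+\frac{R^2}{n}=o(R).
\end{equation}
If $|(Bx)_j|\ge(1-\eta/2)d$, then (\ref{eq:fix}) forces $a_j\ge\eta/2$. So (\ref{eq:k3}) and (\ref{eq:slack}) give $\nu\le2Kr+o(R)$. Also $\|x-\ph(x)\|^2\le\nu$, so (\ref{eq:k1}) gives $\bar\ell(x)\le3\nu+2\ell(f(x),z^*)\le O(r)+o(R)$. Therefore $R=O(r)$, and (\ref{eq:k1}) proves the bound for $\ph(x)$.

Now let $\lambda_0=\lambda$. By (\ref{eq:fix}), $f_\lambda(x)_j$ is a nonnegative multiple of $x_j$, and
\[
-\nu/n\le|f_\lambda(x)_j|-|x_j|\le(1-|x_j|)\wedge(a_j/\lambda).
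\]
Thus $\|f_\lambda(x)-x\|^2\le\nu^2/n+\lambda^{-1}\sum_ja_j(1-|x_j|^2)=o(r)$. The bound for $\wt z$ follows from (\ref{eq:k2}).
\end{proof}

\section{Minimax Lower Bound}\label{sec:lower}

In this section $z$ is uniform on $\C_1^n$, and $\PP$ is the joint law of $z$ and the data. We bound the probability of a large loss under $\PP$ from below.

The first ingredient is erasure. Put $q=1-J/n=1-p+pe^{-1/\sigma^2}$ and $p'=pe^{-1/\sigma^2}/q\le p$. For a set $F$ of pairs, define $\PP^F$ by replacing the observations on $F$ with pure noise, namely $A_{jk}\sim\mathrm{Bernoulli}(p')$ and $Y_{jk}=\sigma W_{jk}$. Comparing densities pair by pair gives
\begin{equation}\label{eq:lr}
\frac{{\rm d}\PP}{{\rm d}\PP^F}=q^{|F|}e^{\Gamma},\qquad\Gamma=\frac2{\sigma^2}\sum_{(j,k)\in F}\re(\bar B_{jk}z_j\bar z_k).
\end{equation}
Suppose $|F|\le n_1n$. Under $\PP^F$, for $0\le s\le1$ and large $n$,
\[
\E(e^{-s\Gamma}\mid z)=\big(1+p'(e^{s^2/\sigma^2}-1)\big)^{|F|}\le\exp\big(|F|s^2p'(e^{1/\sigma^2}-1)\big)\le e^{2s^2n_1J}.
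\]
Taking $s=\eta/4$, we get
\begin{equation}\label{eq:Gamma}
\PP^F(\Gamma<-\eta n_1J\mid z)\le e^{-\eta^2n_1J/8}\quad\text{for every }z.
\end{equation}

The second ingredient describes the Gaussian part of the error.

\begin{lemma}\label{lem:post}
Assume (\ref{eq:A}) and fix $\rho\ge1$. Let $\Pi$ be the posterior law of $z$. There is a data-dependent probability measure $\Pi'$ such that, on a data event of probability $1-o(1)$,
\[
\Pi\ge e^{-t_1}\Pi',\qquad\sup_{w\in\C^n}\Pi'\big(\ell(w,z)\le(1-\eta)\rho r_0\big)=o(1).
\]
Here $t_1=0$ if $\rho=1$, and $t_1=\frac n2I(\rho)+o(n)$ if $\rho>1$.
\end{lemma}

To combine the two, let $x$ be any estimator. Take $\beta=4$ if it is $\C_1^n$-valued and $\beta=1$ otherwise. Fix a set $S$ of $n_1$ vertices with $1\le n_1=o(n)$, let $T=S^c$, and let $F$ consist of all pairs that meet $S$. Under $\PP^F$, the model on $T$, the vector $z_S$ and the data on $F$ are independent. Apply Lemma \ref{lem:post} to the model on $T$, which has the same $r_0$. Let $\QQ$ be obtained from $\PP^F$ by drawing $z_T$, given the data, from $\Pi'$ instead of $\Pi$.

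Let $\mathcal A$ be the event that the data event of Lemma \ref{lem:post} occurs, that $\ell(x_T,z_T)>(1-\eta)\rho r_0$, and that
\[
|z_j+\ph(x_T^\HH z_T)\ph(x_j)|\le\eta\quad\text{for all }j\in S.
\]
Under $\QQ$ the vector $z_S$ is uniform and independent of $(x,z_T)$. Hence $\QQ(\mathcal A)\ge(1-o(1))(\eta/\pi)^{n_1}$.

Put $a=|x_T^\HH z_T|$ and $b=\sum_{j\in S}|x_j|$. On $\mathcal A$ we have $|x^\HH z|\le|a-b|+\eta b$. If $a\ge b$, this gives
\[
\ell(x,z)\ge\ell(x_T,z_T)+\|x_S\|^2+n_1+2(1-\eta)b>(1-\eta)(\rho r_0+\beta n_1).
\]
If $a<b$, then $\ell(x,z)\ge n+\|x_S\|^2-4b\ge n-4n_1$, which exceeds the same bound for large $n$. Inequality (\ref{eq:Gamma}) also holds under $\QQ$. Since $J\to\infty$ and $J=o(n)$, we conclude from (\ref{eq:lr}) that
\begin{align}
\PP\big(\ell(x,z)>(1-\eta)(\rho r_0+\beta n_1)\big)&\ge e^{-t_1}q^{n_1n}e^{-\eta n_1J}\big(\QQ(\mathcal A)-e^{-\eta^2n_1J/8}\big)\nonumber\\
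&\ge\exp\big(-t_1-(1+2\eta)n_1J\big).\label{eq:low}
\end{align}

It remains to choose $\rho$ and $n_1$. Let $\tau=2t/n$ and $\kappa=h/\beta$. Passing to a subsequence, assume that $\tau$ converges in $[0,\infty]$ and $\kappa$ converges in $[0,1]$.

\emph{Case 1: $\tau\to0$, $\tau\to\infty$ or $\kappa\to0$.} By (\ref{eq:Psi}), $\Psi_\kappa(\tau)\le1+\log\rho_*+\tau/\kappa=(1+o(1))(1+\tau/\kappa)$. That is, $m_\beta(t)\le(1+o(1))(r_0+\beta t/J)$. Take $\rho=1$ and $n_1=\lfloor(1-2\eta)t/J\rfloor$. If $n_1\ge1$, the right side of (\ref{eq:low}) exceeds $e^{-t}$. If $n_1=0$, the left side is $1-o(1)>e^{-t}$ by Lemma \ref{lem:post}.

\emph{Case 2: otherwise.} Now $\rho_*$ has a limit $\rho_\infty\in(1,\infty)$. Fix $\rho\in(1,\rho_\infty)$ with $\rho\ge(1-\eta)\rho_\infty$, and take $n_1=1+\lfloor(1-2\eta)n(\tau-I(\rho_*))/(2J)\rfloor$. Then
\[
t_1+(1+2\eta)n_1J\le t-\frac n2\big(I(\rho_*)-I(\rho)\big)+o(n)<t.
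\]

In both cases $n_1=o(n)$ and, as $r_0\to\infty$, we have $\rho r_0+\beta n_1\ge(1-3\eta)m_\beta(t)$ for large $n$. Since $\eta$ is arbitrary, we have proved the following theorem.

\begin{thm}\label{thm:lower}
Assume (\ref{eq:A}) and $1\le t=o(nJ)$. Then $\mathcal M(t)\ge(1-o(1))m_1(t)$ and $\mathcal M_{\rm unit}(t)\ge(1-o(1))m_4(t)$.
\end{thm}

\section{Errors of Order $n$}\label{sec:macro}

When $t$ is of order $nJ$, the dominant event is that the graph splits into two groups whose relative phase is lost.

\begin{thm}\label{thm:macro}
Assume (\ref{eq:A}) and $t/(nJ)\to\alpha(1-\alpha)$ with $0<\alpha<1/2$. Then
\[
\mathcal M(t)=(\alpha+o(1))n,\qquad Q_t(\wh z)=(4\alpha+o(1))n.
\]
Moreover, $Q_t(\wt z)\le\alpha'n$ for large $n$ whenever $(1-\eta)\psi(\alpha')>\psi(\alpha)$.
\end{thm}

The upper bounds follow from Lemma \ref{lem:crude} and the next lemma, with $\eta$ arbitrarily small.

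\begin{lemma}\label{lem:Phi}
For fixed $a\in(0,1/4]$, $\PP(\Phi^*\ge a\lambda pn^2)\le\exp\big(-((1-\eta)a-o(1))nJ\big)$.
\end{lemma}

For the lower bounds, fix $\alpha_1\in(0,\alpha)$. Let $|S|=n_1=\lfloor\alpha_1n\rfloor$ and $T=S^c$, and let $F$ be the set of pairs between $S$ and $T$. By (\ref{eq:lr}) and (\ref{eq:Gamma}), an event whose $\PP^F$-probability stays bounded away from zero has $\PP$-probability at least $\exp(-(\psi(\alpha_1)+o(1))nJ)>e^{-t}$.

The law $\PP^F$ is invariant under multiplying $z_S$ by a common phase while keeping the data fixed. For an estimator $x$, let $a=|x_T^\HH z_T|$ and $b=|x_S^\HH z_S|$. Given $(x,a,b)$, the variable $|x^\HH z|$ is then distributed as $|a+be^{i\phi}|$ with $\phi$ uniform. With probability at least $1/3$ it is at most $a\vee b\le\sqrt{n-n_1}\,\|x\|$, which implies $\ell(x,z)\ge n_1$. Hence $\mathcal M(t)\ge n_1$.

For the MLE, the argument for (\ref{eq:op}) shows that, with $\PP^F$-probability $1-o(1)$, the matrix $B$ is within $o(d)$ in operator norm of the block diagonal matrix $p(z_Tz_T^\HH\oplus z_Sz_S^\HH)$. Comparing $x=\wh z$ with $z$ gives $a^2+b^2\ge(n-n_1)^2+n_1^2-o(n^2)$. So $a=n-n_1-o(n)$ and $b=n_1-o(n)$. If also $|\phi-\pi|\le\eta$, the loss is at least $4n_1-2\eta n$. Letting $\alpha_1\uparrow\alpha$ and $\eta\downarrow0$ proves Theorem \ref{thm:macro}.

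\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems \ref{thm:mle}, \ref{thm:proj} and \ref{thm:lower} give the two formulas and the claims about the MLE and the SDP. Apply them, together with Theorem \ref{thm:macro}, along subsequences on which $t/(nJ)$ converges. For every fixed $\eta$ this gives
\[
\limsup_{n\to\infty}\ \sup_{1\le t\le nJ/5}\frac{Q_t(\wt z)}{\mathcal M(t)}\le1+C\eta.
\]
If $\eta=\eta_n$ tends to zero slowly enough, the single estimator $\wt z$ is therefore exactly minimax at all these levels.
\end{proof}

The estimator $\wt z$ uses $p$ and $\sigma$. We have not determined $\mathcal M_{\rm unit}(t)$ for $t$ of order $nJ$, or $\mathcal M(t)$ for $t\ge nJ/4$.

\section{Proofs}\label{sec:proofs}

Conjugation by $\mathrm{diag}(z^*)$ preserves the law of $W$ and all the norms we use. So we take $z^*=\one$ whenever the truth is fixed.

\subsection{Some Auxiliary Lemmas}

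We use three known results.

(i) \emph{Talagrand's inequality} \cite[Theorem 1.1]{kr}. Let $X_e$ be independent, and let $Z=\sup_s\sum_es^e(X_e)$ over a countable family, where each $s^e(X_e)$ is centered and lies in $[-1,1]$. With $v=2\E Z+\sup_s\mathrm{Var}(\sum_es^e(X_e))$,
\begin{equation}\label{eq:kr}
\PP(Z\ge\E Z+a)\le\exp\Big(-\frac a4\log\big(1+2\log(1+a/v)\big)\Big),\qquad a>0.
\end{equation}

(ii) \emph{Operator norms.} For a fixed graph $A$ of maximum degree $D$, we have $\E\opnorm{A\circ W}\le C(\sqrt D+\sqrt{\log n})$. This is \cite[Theorem 3.1]{bvh}, applied to the real and imaginary parts of the upper triangle. The matrix Bernstein inequality gives $\E\opnorm{A-\E A}=O(\sqrt{d\log n})=o(d)$. All degrees are at most $2d$ with probability $1-o(1)$, so
\begin{equation}\label{eq:op}
\opnorm{B-pZ^*}=o(d)\quad\text{with probability }1-o(1).
\end{equation}

(iii) \emph{Grothendieck's inequality}, whose complex constant is less than $2$ \cite{haagerup}. Let $U_j,V_k$ be vectors in a Hilbert space such that $(\|U_j\|)_j$ and $(\|V_k\|)_k$ belong to $\mathcal U_R$. Applying the inequality to the matrix $(\|U_j\|X_{jk}\|V_k\|)$ gives
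\begin{equation}\label{eq:groth}
\Big|\sum_{j,k}X_{jk}\langle U_j,V_k\rangle\Big|\le2\|X\|_R.
\end{equation}

\begin{lemma}\label{lem:bern}
Let $F$ be a set of at most $n_1n$ pairs and let $\omega_e\in\D$. For $a>0$,
\[
\PP\Big(\sum_{e\in F}\re\big(\omega_e(B_e-p)\big)\ge an_1d\Big)\le\exp\big(-(a\wedge a^2)n_1J/16\big).
\]
The same holds with $A$ in place of $B$.
\end{lemma}
\begin{proof}
For $0\le s\le1/(1+\sigma^2)$, we have $\E e^{s\re(\omega B_e)}=1+p(e^v-1)$, where $v=s\re\omega+s^2\sigma^2|\omega|^2/4$ and $|v|\le5s/4$. As $e^v-1\le v+v^2$ in this range,
\[
\log\E e^{s\re(\omega(B_e-p))}\le2ps^2(1+\sigma^2).
\]
The same bound holds for $A_e$. Take $s=(a\wedge1)/(4+4\sigma^2)$ and use $J\le2d/(1+\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:edge}
There is $\theta>0$ such that $J_\lambda=\lambda\theta d$ lies in $[(1-\eta)J,J]$ and
\[
\E\exp\big(2\theta\re(\bar B_{jk}(\zeta-1))\big)\le\exp\big(-\theta\lambda p(1-|\zeta|^2)\big)\quad\text{for all }\zeta\in\D,\ j\ne k.
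\]
\end{lemma}
\begin{proof}
Define $\theta$ by $(1-e^{-\theta})/\theta=h\vee\eta$. The left side is decreasing and equals $h$ at $1/\sigma^2$. So $\theta\le1/\sigma^2$ and $\lambda\theta\le1-e^{-\theta}$, which give $J_\lambda\le J$. If $h\ge\eta$, then $\theta=1/\sigma^2$ and $\lambda\ge(1-\eta)h$. If $h<\eta$, then $\lambda\theta=1-e^{-\theta}\ge1-\eta$, because $e^{-\theta}\le(1-e^{-\theta})/\theta$. In both cases $J_\lambda\ge(1-\eta)J$.

With $b=1-|\zeta|^2$, the expectation equals
\[
1-p+p\exp\big(2\theta\re(\zeta-1)+\theta^2\sigma^2|\zeta-1|^2\big)\le1-p(1-e^{-\theta b}).
\]
By concavity, $1-e^{-\theta b}\ge b(1-e^{-\theta})\ge b\lambda\theta$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $r\to\infty$ and $r=o(n)$. There is $\delta_0=o(1)$ such that, with probability at least $1-e^{-Jr}$,
\[
\|A-p\one\one^\TT\|_R+\sigma\|A\circ W\|_R\le\delta_0dR\quad\text{for all }R\ge r.
\]
\end{lemma}
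\begin{proof}
Since $\sqrt{r/R}\,\mathcal U_R\subset\mathcal U_r$, only $R=r$ needs to be considered. It suffices to prove, for each fixed $\delta\in(0,1/8)$, a bound $C\delta dr$ with failure probability $O(e^{-2Jr})$.

Apply (\ref{eq:kr}) to
\[
Z=\tfrac12\|A-\E A\|_r=\sup_{u,v\in\mathcal U_r}\sum_{j<k}(A_{jk}-p)\tfrac12\re(\bar u_jv_k+\bar u_kv_j).
\]
Here $\E Z\le r\,\E\opnorm{A-\E A}=o(dr)$, and the variances are at most $pr^2=o(dr)$. With $a=\delta^3dr/4$, the logarithm in (\ref{eq:kr}) tends to infinity. Since $J\le d$ and $\|pI_n\|_r\le pr$, we get
\begin{equation}\label{eq:Ar}
\|A-p\one\one^\TT\|_r\le\delta^3dr
\end{equation}
outside an event of probability $e^{-2Jr}$.

Given $A$, the variable $Z'=\|A\circ W\|_r$ is the supremum of a centered Gaussian process. If $u\in\mathcal U_r$, then $(|u_j|^2)_j\in\mathcal U_r$. So on (\ref{eq:Ar}) the variances are at most
\[
\sum_{j,k}A_{jk}|u_j|^2|v_k|^2\le pr^2+\delta^3dr\le2\delta^3dr.
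\]
By Gaussian concentration, $\sigma Z'\le\sigma\E(Z'\mid A)+\delta dr$ except with conditional probability $e^{-r/(4\delta\eps)}\le e^{-2Jr}$.

To bound $\E(Z'\mid A)$, let $H$ be the set of vertices of degree more than $Ld$, where $L$ is a large constant. Let $e(H)$ be the number of edges that meet $H$. If $e(H)=m\ge1$, then $|H|\le2m/(Ld)$. There are at most $n^{2m/(Ld)}\le2^m$ nonempty sets this small. Each of them meets $m$ or more edges with probability at most $(2e/L)^m$. Summing over $m$ gives $\PP(e(H)\ge\delta Jr)\le e^{-2Jr}$ when $L=L(\delta)$ is large. Off this event, apply (ii) to the edges that avoid $H$ and bound the others one by one. Since $\sigma J\le d$,
\[
\sigma\E(Z'\mid A)\le C\sigma r\sqrt{Ld}+2\sigma\delta Jr\le3\delta dr.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

Let $y=B\one/d$. For $S\subset[n]$, put $T=S^c$ and $y^S=B\one_T/d$. Let $L_T$ be the Laplacian of the graph induced on $T$, and let $g=(\im y^S_j)_{j\in T}$. Define
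\[
X_S=d\,g^\TT L_T^+g,\qquad U_S=\sum_{j\in S}|\cl(y_j^S)-1|^2,
\]
where $L_T^+$ is the pseudoinverse. These variables will account for the Gaussian errors and for the atypical vertices.

\paragraph{Step 1: Few vertices are atypical.} Lemma \ref{lem:norm} gives (\ref{eq:k0}). Let
\[
S_*=\Big\{j:|y_j-1|>\eta/4\ \text{ or }\ \sum_kA_{jk}>(1+\eta)d\Big\}.
\]
If $|S_*|>Kr$, then some $n_1=\lceil Kr/2\rceil$ vertices satisfy the same one of the two conditions. For the first condition, each of them has $\re(\omega_j(y_j-\E y_j))\ge\eta/8$ for some $\omega_j\in\{\pm1,\pm i\}$. Multiplying by $d$ and summing gives a sum over at most $n_1n$ pairs, with coefficients of modulus at most $2$. The second condition gives such a sum for $A$. By Lemma \ref{lem:bern} and $\log(n/r)=o(J)$,
\[
\PP(|S_*|>Kr)\le2(4en/n_1)^{n_1}e^{-c\eta^2n_1J}\le e^{-Jr}
\]
for a large enough $K=K(\eta)\ge1$.

\paragraph{Step 2: A joint exponential moment.} We show that, with probability $1-o(e^{-t})$,
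\begin{equation}\label{eq:joint}
X_S+\beta U_S\le(1+3\eta)m_\beta(t)\quad\text{for }\beta\in\{1,4\}\text{ and all }|S|\le Kr.
\end{equation}
Fix such an $S$. The variables $X_S$ and $y_j^S$, $j\in S$, depend on disjoint sets of pairs and are therefore independent. The matrix $\im W$ is antisymmetric, so given $A$ we have $g\sim\mathcal N(0,\frac{\sigma^2}{2d^2}L_T)$. Thus $2X_S/\eps$ is conditionally chi-square with at most $n$ degrees of freedom, and $\E e^{sX_S/\eps}\le(1-s)^{-n/2}$ for $0<s<1$.

For $j\in S$ and $\zeta\in\D$, let $\varphi(\zeta)=2\re(\bar y_j^S(\zeta-1))+\lambda(1-|\zeta|^2)$. This function is strongly concave, vanishes at $1$, and is maximized over $\D$ at $\cl(y_j^S)$. Hence
\[
J_\lambda|\cl(y_j^S)-1|^2\le\theta d\max_\D\varphi.
\]
For fixed $\zeta$, Lemma \ref{lem:edge} gives $\E e^{\theta d\varphi(\zeta)}\le e^{J|S|/n}=e^{o(J)}$. By Lemma \ref{lem:bern}, $\PP(|y_j^S|>C)\le4e^{-4J}$ for a suitable $C$. When $|y_j^S|\le C$, the function $\theta d\varphi$ is $O(J)$-Lipschitz. Its maximum is then within $O(1)$ of its maximum over a fixed net of $O(J^2)$ points. Since $|\cl(\cdot)-1|^2\le4$, it follows that
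\[
\E\exp\big(J_\lambda|\cl(y_j^S)-1|^2\big)\le4+O(J^2)e^{o(J)}=e^{o(J)}.
\]
By independence, $\E e^{J_\lambda U_S}\le e^{o(Jr)}$.

Let $\kappa=h/\beta$ and $\tau=2t/n$. Let $s$ be the point of $[\eta\kappa,(1-\eta)\kappa]$ nearest to the minimizer in (\ref{eq:Psi}). Moving the minimizer to $s$ increases the objective by a factor of at most $1/(1-\eta)$. Indeed, if it moves up, then $s\le\eta$ and $-\log(1-s)/s\le1/(1-\eta)$. If it moves down, the numerator decreases and the denominator keeps a fraction $1-\eta$ of its value. Therefore
\[
t-\frac n2\log(1-s)\le(1+2\eta)\frac{s\,m_\beta(t)}{\eps}.
\]
Also $s\beta/\eps\le J_\lambda$. Markov's inequality for $e^{s(X_S+\beta U_S)/\eps}$ now yields
\[
\PP\big(X_S+\beta U_S>(1+3\eta)m_\beta(t)\big)\le e^{-t-\eta s\,m_\beta(t)/\eps+o(Jr)}\le e^{-t-\eta^2Jr/4+o(Jr)}.
\]
There are $e^{o(Jr)}$ sets with $|S|\le Kr$, which proves (\ref{eq:joint}).

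The event of Lemma \ref{lem:key} is the intersection of (\ref{eq:joint}), $\{|S_*|\le Kr\}$ and the event of Lemma \ref{lem:norm}. The rest of the proof is deterministic, and we set $S=S_*$.

\paragraph{Step 3: Perturbation.} Rotate $x$ so that $\one^\TT x\ge0$. Put $w=Bx/d$ and $R=Kr\vee\bar\ell(x)=o(n)$. For $\Delta\in\C^n$ write $\mathsf H(\Delta)=\sum_j(|\Delta_j|^2\wedge1)$.

Let $v$ be $x-\one$ or $\one_S$, and let $\Delta=Bv/d$. In both cases $v/2\in\mathcal U_R$ and $|\one^\TT v|\le R$. The vector with entries $\Delta_j/(1\vee|\Delta_j|)$ has squared norm $\mathsf H(\Delta)$. Scaling it down if necessary, we obtain $u\in\mathcal U_R$ with $u^\HH\Delta\ge\mathsf H(\Delta)\wedge R$. On the other hand, (\ref{eq:k0}) gives
\[
|u^\HH\Delta|\le2\delta_0R+n^{-1}|u^\HH\one|\,|\one^\TT v|\le\big(2\delta_0+\sqrt{R/n}\big)R=o(R).
\]
So $\mathsf H(\Delta)=o(R)$ in both cases, and consequently
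\begin{equation}\label{eq:pert}
\mathsf H(w-y)+\mathsf H(w-y^S)=o(R).
\end{equation}
Let $G=\{j\in T:|w_j-y_j|\le\eta/4,\ |w_j-y_j^S|\le1\}$. Then $|T\setminus G|=o(R)$, and $|w_j-1|\le\eta/2$ on $G$. This proves (\ref{eq:k3}).

\paragraph{Step 4: Combining the bounds.} The map $\cl$ is bounded and $\eta^{-1}$-Lipschitz, and $U_S=O(r)$. By (\ref{eq:pert}),
\[
\sum_{j\in S}|\cl(w_j)-1|^2\le U_S+o(R).
\]
Moreover $|\ph(w_j)-\cl(w_j)|=1-|\cl(w_j)|\le|\cl(w_j)-1|$. So the corresponding sum for $\ph$ is at most $4U_S+o(R)$.

On $G$ we have $\cl(w_j)=\ph(w_j)$ and $|\ph(w_j)-1|\le|\im w_j|/\re w_j\le|\im w_j|/(1-\eta)$. Let $\xi\in\mathbb R^T$ equal $\im w$ on $G$ and zero elsewhere. The degrees in $T$ are at most $(1+\eta)d$ and $\|\xi\|_\infty\le1$. So Lemma \ref{lem:norm} gives
\[
d^{-1}\xi^\TT L_T\xi\le(1+\eta)\|\xi\|^2+\delta_0(\|\xi\|^2\vee r).
\]
Since $g$ lies in the range of $L_T$,
\[
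2\xi^\TT g\le(1+\eta)X_S+\frac{\xi^\TT L_T\xi}{(1+\eta)d}\le(1+\eta)X_S+\|\xi\|^2+o(\|\xi\|^2+R).
\]
By (\ref{eq:pert}), $\xi^\TT g\ge\|\xi\|^2-\|\xi\|\,o(\sqrt R)$. As $X_S=O(r)$, these two inequalities imply $\|\xi\|^2\le(1+\eta)X_S+o(R)$.

Each vertex of $T\setminus G$ contributes at most $4$. Altogether,
\begin{align*}
\|f_\lambda(x)-\one\|^2&\le(1+C\eta)(X_S+U_S)+o(R),\\
\|f(x)-\one\|^2&\le(1+C\eta)(X_S+4U_S)+o(R).
\end{align*}
Now (\ref{eq:joint}) gives (\ref{eq:k1}) and (\ref{eq:k2}).\qed

\subsection{Proof of Lemma \ref{lem:post}}

Integrals, densities and volumes refer to the uniform probability measure. Put $V=(\eps/4\pi)^{n/2}$.

\paragraph{Step 1: Volumes.} Fix $s>0$. By Laplace's method,
\[
\sup_{w\in\C}\int_{\C_1}e^{-s|w-\zeta|^2/\eps}\,{\rm d}\zeta=(1+o(1))\sqrt{\frac{\eps}{4\pi s}},
\]
and the same asymptotics hold at $|w|=1$. In $\ell(w,z)=\min_a\|w-az\|^2$, restricting $a$ to the $n$th roots of unity changes $\sqrt\ell$ by at most $\pi/\sqrt n$. Since $1/\eps=o(n)$, we obtain
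\begin{equation}\label{eq:laplace}
\sup_{w\in\C^n}\int e^{-s\ell(w,z)/\eps}\,{\rm d}z\le Vs^{-n/2}e^{o(n)}.
\end{equation}
For fixed $a>0$, Markov's inequality with $s=1/a$ gives
\begin{equation}\label{eq:vol}
\mathrm{vol}\{z:\ell(w,z)\le ar_0\}\le V(ea)^{n/2}e^{o(n)}.
\end{equation}
This is an equality when $w\in\C_1^n$. To see it, take $a'<a$ and the product density proportional to $e^{-\|w-z\|^2/(a'\eps)}$. Under this density $\|w-z\|^2/r_0\to a'$ in probability, by Chebyshev's inequality. So the volume is at least $V(ea')^{n/2}e^{-o(n)}$, and we let $a'\uparrow a$.

\paragraph{Step 2: The posterior density.} The density $\Pi(z)$ is proportional to $\exp(z^\HH Bz/\sigma^2)$. We claim that with probability $1-o(1)$, uniformly in $z\in\C_1^n$,
\begin{equation}\label{eq:quad}
\log\frac{\Pi(\wh z)}{\Pi(z)}=\frac l\eps\Big(1-\frac l{4n}+o(1)\Big)+o(n),\qquad l=\ell(\wh z,z).
\end{equation}
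This is a statement about the data, and we may check it with the truth equal to $\one$ and $\one^\TT\wh z\ge0$. By Theorem \ref{thm:mle} with $t=1$ and by (\ref{eq:op}), with probability $1-o(1)$,
\[
\|\wh z-\one\|^2\le2r_0,\qquad\opnorm{B-p\wh z\wh z^\HH}=o(d),\qquad\|B(\wh z-\one)/d\|^2=o(r_0).
\]
The last bound also uses $|\one^\TT(\wh z-\one)|\le r_0$.

We have $B\wh z=\Lambda\wh z$, where $\Lambda$ is diagonal with entries $|(B\wh z)_j|$. Let $y=B\one/d$. For fixed $\delta\in(0,1)$, Lemma \ref{lem:bern} and (\ref{eq:basic}) give $\E\sum_j(|y_j-1|-\delta)_+\le Cne^{-c\delta^2J}=o(r_0)$. Using $(a-\delta)_+\le a^2/\delta$ for the entries of $B(\wh z-\one)/d$, we find that with probability $1-o(1)$,
\[
\sum_j\big(|\Lambda_{jj}/d-1|-2\delta\big)_+=o(r_0).
\]
Rotate $z$ so that $v=z-\wh z$ has $\|v\|^2=l$ and $\wh z^\HH v=-l/2$. Then $\wh z^\HH B\wh z-z^\HH Bz=v^\HH(\Lambda-B)v$. Since $\|v\|_\infty\le2$,
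\[
|v^\HH\Lambda v/d-l|\le2\delta l+o(r_0),\qquad v^\HH Bv/d=\frac{l^2}{4n}+o(l).
\]
Letting $\delta\to0$ slowly proves (\ref{eq:quad}).

We always have $l\le2n$. So where $l>n\sqrt\eps$, we get $\Pi(z)/\Pi(\wh z)\le e^{-n/(3\sqrt\eps)}\le Ve^{-n}$. Elsewhere this ratio is $\exp(-(1+o(1))l/\eps+o(n))$. Its integral is at most $Ve^{o(n)}$ by (\ref{eq:laplace}), and at least $Ve^{-o(n)}$ by the equality case of (\ref{eq:vol}) with $a=1$. Hence $\Pi(\wh z)=V^{-1}e^{o(n)}$, and the region $l>n\sqrt\eps$ has posterior mass $o(1)$.

\paragraph{Step 3: The choice of $\Pi'$.} For $\rho>1$, let $\Pi'$ be uniform on $\{z:\ell(\wh z,z)\le\rho r_0\}$. On this set,
\[
\frac{\Pi(z)}{\Pi'(z)}\ge e^{-n\rho/2}(e\rho)^{n/2}e^{-o(n)}=e^{-nI(\rho)/2-o(n)}.
\]
By (\ref{eq:vol}), any set $\{z:\ell(w,z)\le(1-\eta)\rho r_0\}$ has $\Pi'$-mass at most $(1-\eta)^{n/2}e^{o(n)}$.

For $\rho=1$, let $\Pi'=\Pi$. Write $l'=\ell(w,z)$. If $l'\le(1-\eta)r_0$, then $l\ge(1+\eta)(l\wedge l')-\eta(1-\eta)r_0$. Applying (\ref{eq:laplace}) at both $\wh z$ and $w$, we get
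\[
\Pi\big(l'\le(1-\eta)r_0\big)\le o(1)+\exp\Big(\frac n2\big(\eta-\eta^2-\log(1+\eta)\big)+o(n)\Big).
\]
The right side is $o(1)$, because $\log(1+\eta)\ge\eta-\eta^2/2$.\qed

\subsection{Proofs of Lemma \ref{lem:crude} and Lemma \ref{lem:Phi}}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
Let $M\succeq0$, and let $x$ be its leading eigenvector, scaled as in Section \ref{sec:upper}. We first show that
\begin{equation}\label{eq:eig}
\fnorm{M-Z^*}^2\ge2n^2\psi(\ell(x,z^*)/n).
\end{equation}
Let $\mu_1\ge\mu_2$ be the top eigenvalues of $M/n$, and let $v$ be the unit leading eigenvector. Put $b=\sqrt{\mu_1}$ and $a=|v^\HH z^*|/\sqrt n$. Then $l:=\ell(x,z^*)/n=1-a^2+(b-a)^2$.

If $a^2\le1/2$, then $z^{*\HH}Mz^*\le n^2(\mu_1+\mu_2)/2$. So $n^{-2}\fnorm{M-Z^*}^2\ge1+\sum_{i=1}^2(\mu_i^2-\mu_i)\ge1/2$, which suffices. If $a^2>1/2$, the first row and column of $M-Z^*$ in an eigenbasis of $M$ give
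\[
n^{-2}\fnorm{M-Z^*}^2\ge2a^2(1-a^2)+(b^2-a^2)^2=2l(1-l)+(b-a)^2(3b^2-2ab-a^2+2).
\]
The last factor is at least $2-4a^2/3>0$, which settles the case $l\le1/2$. If $l>1/2$, move $b$ toward $a$ until $l=1/2$. This only decreases the middle expression, and (\ref{eq:eig}) follows.

Strong concavity and $\Phi(Z^*)=0$ give $\Phi^*\ge\frac{\lambda p}2\fnorm{\wt M-Z^*}^2$. If $M$ is $\check M$ or $\wh z\wh z^\HH$, then $\langle B,M-Z^*\rangle\ge0$ and $\fnorm M\le n$. By the parallelogram law,
\[
\Phi^*\ge\Phi\Big(\frac{M+Z^*}2\Big)\ge\frac{\lambda p}8\fnorm{M-Z^*}^2.
\]
The first inequality of the lemma now follows from (\ref{eq:eig}) and the identity $\fnorm{\wh z\wh z^\HH-Z^*}^2=8n^2\psi(\ell(\wh z,z^*)/(4n))$.

For $M\in\mathcal E$ we have $\langle Z^*,M-Z^*\rangle\le-\frac12(n^2-\fnorm M^2)\le0$. As $\lambda\le1$, this gives $\Phi(M)\le\langle B-pZ^*,M-Z^*\rangle$. The second inequality follows from (\ref{eq:groth}).
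\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Phi}]
For fixed $M\in\mathcal E$,
\[
\Phi(M)\le\sum_{j<k}\Big[2\re\big(\bar B_{jk}(M_{jk}-1)\big)+\lambda p(1-|M_{jk}|^2)\Big]+\frac{\lambda d}2.
\]
So Lemma \ref{lem:edge} gives $\E e^{\theta\Phi(M)}\le e^J$. We reduce $\mathcal E$ to $e^{O(n)}$ matrices by Gaussian rounding, in the spirit of \cite{bov}.

First, $\|B\|_n\le Cdn$ with probability at least $1-e^{-nJ}$. This follows from Lemma \ref{lem:bern} with $n_1=n$ and a union bound over vectors with entries in a $1/4$-net of $\D$. Fix data for which this bound holds.

Fix $\delta>0$. Write $\wt M$ as the Gram matrix of vectors $V_j$ in the unit ball of $\C^n$. Let $\Omega$ be an $m\times n$ matrix with independent $\mathcal{CN}(0,1/m)$ entries. Let $V_j'$ be the point nearest to $\Omega V_j$ in a fixed finite $\delta/2$-net $\mathcal N$ of the unit ball of $\C^m$. Let $M'\in\mathcal E$ be the Gram matrix of the $V_j'$. For $m=m(\delta)$ large enough,
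\[
\E_\Omega\|V_j'-\Omega V_j\|^2\le\delta^2,\qquad\E_\Omega|M'_{jk}-\wt M_{jk}|\le3\delta.
\]
Regard $V_j'$ and $\Omega V_j$ as elements of the Hilbert space of square integrable random vectors. There they have norm at most one, and their Gram matrices are $\E_\Omega M'$ and $\wt M$. Applying (\ref{eq:groth}) twice gives $|\langle B,\E_\Omega M'-\wt M\rangle|\le4\delta\|B\|_n$. Also $\E_\Omega\fnorm{M'}^2\le\fnorm{\wt M}^2+6\delta n^2$.

Thus one of the $|\mathcal N|^n=e^{o(nJ)}$ possible matrices $M'$ satisfies $\Phi(M')\ge\Phi^*-C\delta pn^2$. Since $\theta pn^2\le nJ/\eta$, a union bound gives
\[
\PP(\Phi^*\ge a\lambda pn^2)\le e^{-nJ}+\exp\big(-anJ_\lambda+C\delta nJ/\eta+o(nJ)\big).
\]
As $\delta$ is arbitrary and $J_\lambda\ge(1-\eta)J$, the lemma follows.
\end{proof}

\end{document}
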